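# Sparsity Thresholds for Parameterized Control in Fallback Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdélyi and Fellows proved that six control problems for fallback voting are W[2]-hard, parameterized by the number of candidates or voters added or deleted. We determine how sparse the hard elections can be, as measured by the incidence graph between candidates and distinct ballots.

Control by adding or deleting candidates takes polynomial time when this graph is planar. The two constructive cases become W[1]-hard as soon as one ballot, cast by many voters, is exempt from planarity.

More generally, we classify all six problems on every graph class that is closed under subgraphs, subdivisions and adding vertices of degree at most one, when any fixed number $a\ge3$ of exceptional vertices is allowed. Each problem is fixed-parameter tractable or W[1]-hard (for candidate control, in the nonuniform sense). The six problems have four different thresholds.

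## 1 Introduction

When there are many alternatives, a voter usually has something to say about only a few of them. Fallback voting suits this situation, since voters rank only the candidates they approve of. The pattern of approvals can then be a very sparse graph.

This matters for the protection that computational hardness gives against tampering. The six W[2]-hardness proofs of Erdélyi and Fellows [EF10] all start from Dominating Set, which is fixed-parameter tractable once any complete bipartite subgraph is excluded. Their proofs therefore give no protection to sparse elections.

This paper shows how far parameterized hardness extends into sparse elections. For deleting voters, it stops exactly where that of Dominating Set stops. For the other five problems it goes further, and for constructive candidate control it reaches elections that are one ballot away from planar. On the graph classes described in the abstract, each lower bound is matched by an algorithm.

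## 2 Preliminaries

Constructive control is due to Bartholdi, Tovey and Trick [BTT92], and destructive control to Hemaspaandra, Hemaspaandra and Rothe [HHR07]. Fallback voting was proposed by Brams and Sanver [BS09]. The closest earlier results are those of [EF10] and their extension to Bucklin voting [EFRS15]. Parameterized candidate control for other systems is studied in [BU09, CFNT17], and incidence graphs have been used to restrict multiwinner elections [YW23]. We know of no earlier classification of fallback control by graph classes.

We borrow several ideas from graph algorithms. Our main reduction passes numbers along the arcs of a planar graph, as Bodlaender, Lokshtanov and Penninkx do for capacitated domination [BLP09]. Our main algorithm uses the neighbourhood covers and the splitter strategy of Grohe, Kreutzer and Siebertz [GKS17]. Earlier algorithms handle one counting constraint on nowhere dense classes [DMR23], and a fixed number of them on classes of bounded expansion [MR24]. Constructive control has counting constraints for every rival, and this leads to a different threshold. The algorithms for voter control follow ideas used for domination and independence in sparse graphs [PRS12, TV12, FPST19].

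### 2.1 Elections and Electoral Control

A *ballot* is a possibly empty ranked list of approved candidates. We omit the disapproved candidates when writing it. Candidates who do not participate are struck from all ballots. Let $n$ be the number of participating voters, and let $\mathit{score}^j(c)$ count those who have $c$ in their first $j$ positions, with $\mathit{score}^0(c)=0$.

In *fallback voting*, one finds the least level $j$ at which some score exceeds $n/2$. The candidates with the highest level $j$ score win. If there is no such level, the candidates with the most approvals win.

**Name:** Control by Adding Candidates, Deleting Candidates, Adding Voters, or Deleting Voters.
**Instance:** An election, a distinguished candidate $w$, an integer $k$, and, for adding, a pool of spoiler candidates or unregistered voters.
**Parameter:** $k$.
**Question:** Can at most $k$ actions of the given type make $w$ the unique winner?

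These are the constructive problems. The destructive problems ask that $w$ not be the unique winner. Deleting $w$ is never allowed. Voters are unweighted and listed individually. We write $N$ for the input size and $m$ for the number of candidates, including spoilers.

**Lemma 2.1.** *Call $(\ell,\sigma)\in\{1,\dots,m\}\times\{0,\dots,n\}$ admissible if $\sigma>n/2$ or $\ell=m$.*

1. *Candidate $w$ is the unique winner if and only if, for some admissible pair, $\mathit{score}^\ell(w)\ge\sigma$ and every other participant $c$ has $\mathit{score}^\ell(c)<\sigma$ and $\mathit{score}^{\ell-1}(c)\le n/2$.*
2. *Candidate $w$ is not the unique winner if and only if, for some admissible pair and some other participant $c$, we have $\mathit{score}^\ell(c)\ge\sigma\ge\mathit{score}^\ell(w)$ and $\mathit{score}^{\ell-1}(w)\le n/2$.*

**Proof.** From left to right: Let $\ell$ be the deciding level, or $m$ if there is none, and let $\sigma$ be the winning score. In (2), let $c$ be a winner other than $w$.

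From right to left: Admissibility and the lower bound $\sigma$ ensure that the election is decided before level $\ell$ or by the level $\ell$ scores. In (1), only $w$ can win in either way. In (2), $w$ cannot win before level $\ell$ and does not beat $c$ at that level. ∎

### 2.2 Parameterized Complexity

A problem is in FPT if it can be solved in time $f(k)N^{O(1)}$. An algorithm or reduction is *nonuniform* if finitely many constants may be built into it for each parameter value [DF99]. The exponent of $N$ must still be independent of the parameter. We need this notion because our graph classes are not assumed to be computable.

We reduce from the following problems, which are W[1]-hard with parameter $\kappa$.

- **Clique** [DF99]: Does a graph contain $K_\kappa$?
- **Multicoloured Clique** [FHRV09]: Does a graph with vertex classes $V_1,\dots,V_\kappa$ have a clique with one vertex in each class? This problem is also NP-hard.
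- **Biclique** [Lin18]: Does a bipartite graph contain $K_{\kappa,\kappa}$?

We also use colour coding [AYZ95]. In time $2^{O(k)}N^{O(1)}$, one can list partitions of a set of size at most $N$ into $k$ parts such that every $k$-subset is a transversal of one of them.

### 2.3 Graphs

The *ballot graph* of an instance has a vertex for each candidate and for each distinct ballot, including spoilers and unregistered ballots. A ballot is adjacent to the candidates on it. Thus voters who cast the same ranked list share a vertex.

For a class $\mathcal G$, let $\mathcal G^{+a}$ consist of the graphs that belong to $\mathcal G$ after deleting at most $a$ vertices. A control problem *on* a class is its restriction to instances whose ballot graph is in that class.

A nonempty class is *closed* if it is closed under taking subgraphs, subdividing edges, and adding a vertex of degree at most one. Examples are the planar graphs and the graphs of girth at least $g$. We say that a graph *occurs* in $\mathcal G$ if it is a subgraph of a member.

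**Definition 2.2.** A graph $H$ is *thick in* $\mathcal G$ if there is an $r$ with the following property. For every $t$, the edges of $H$ can each be replaced by $t$ paths of lengths between $2$ and $r$, with new and disjoint interiors, so that the result occurs in $\mathcal G$. The class $\mathcal G$ is

1. *thin* if the graphs that are thick in it have bounded treewidth;
2. *nowhere dense* if for every $r$ there is a $t$ such that no subdivision of $K_t$ with paths of length at most $r$ occurs in it;
3. *free of subdivided bicliques* if, for some $t$, the graph $K_{t,t}$ with every edge subdivided once does not occur in it;
4. *biclique-free* if some $K_{t,t}$ does not occur in it.

Classes of bounded treewidth are thin, since thick graphs are minors of members. Classes of bounded degree are thin, since their thick graphs have no edges. The class of planar graphs is not thin.

**Lemma 2.3.** *Each of the four properties implies the next, and each passes from $\mathcal G$ to $\mathcal G^{+a}$.*

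**Proof.** If (2) fails for $r$, then every graph is thick, with paths of length at most $2r$. If (3) fails, then (2) fails for $r=4$. If (4) fails, then every bipartite graph occurs.

Deleting $a$ vertices from an obstruction in (2), (3) or (4) leaves one of order $t-a$. For (1), let $H$ be thick in $\mathcal G^{+a}$. Deleting $a$ vertices destroys at most $a$ vertices of $H$ and at most $a$ of the paths between the others. Some set $A\subseteq V(H)$ is the destroyed set for infinitely many $t$. Then $H-A$ is thick in $\mathcal G$, so the treewidth bound grows by at most $a$. ∎

Besides the classical theorems of Ramsey, Erdős–Rado and Kővári–Sós–Turán, we use four facts.

- **(F1)** A class of unbounded treewidth has every planar graph as a minor of a member [RS86]. Hence a subdivision of every planar graph of maximum degree three occurs in it.
- **(F2)** A planar graph of radius $r$ has treewidth at most $3r+1$ [RS84].
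- **(F3)** For a nowhere dense class and every $r$, there are $u$ and $R$ with the following property. Among any $R$ vertices of a member, there are $2u+2$ that are pairwise at distance more than $r$ after deleting at most $u$ other vertices. This is uniform quasi-wideness [NO11].
- **(F4)** For a nowhere dense class and fixed $\rho$ and $\varepsilon>0$, one can compute in time $O(N^{1+\varepsilon})$ a family of connected subgraphs, called *clusters*, of any member with at most $N$ vertices. Each cluster has radius at most $2\rho$, each ball of radius $\rho$ lies in a cluster, and each vertex lies in $O(N^\varepsilon)$ clusters [GKS17].

## 3 Results

| Control by | FPT on every $\mathcal G^{+a}$ if $\mathcal G$ is | Otherwise | Example of a hard $\mathcal G$ |
|---|---|---|---|
| Adding or deleting candidates, constructive | thin* | W[1]-hard on $\mathcal G^{+1}$* | planar graphs |
| Adding or deleting candidates, destructive | nowhere dense* | W[1]-hard on $\mathcal G^{+1}$ | girth at least 9 |
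| Adding voters, constructive | free of subdivided bicliques | W[1]-hard on $\mathcal G^{+3}$ | girth at least 5 |
| Deleting voters, constructive | biclique-free | W[2]-hard on $\mathcal G$ [EF10] | all graphs |

*Table 1: The classification for closed classes $\mathcal G$. Entries with an asterisk are nonuniform.*

Table 1 summarizes the theorems below. Each example has the property required in the next row, so the four thresholds are distinct. Destructive control by adding or deleting voters is omitted because it is in P on all elections [EFRS15].

### 3.1 Candidate Control

We first show that the exceptional vertex in our main lower bound is needed.

**Theorem 3.1.** *Constructive and destructive control by adding or deleting candidates are in P on planar graphs.*

**Proof.** Try every admissible $(\ell,\sigma)$ and, in the destructive case, every rival $c$. If $\sigma\le n/2$, then $\ell=m$, and the conditions of Lemma 2.1 amount to comparing approval totals with $\sigma$. These totals do not depend on who else participates, so this case is immediate.

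Let $\sigma>n/2$, and call a candidate a *contender* if a majority approves of it. The candidate $z$ that must reach score $\sigma$ has to be a contender. All other conditions are upper bounds, which only contenders can violate. So we keep just the ballots containing a contender and the candidates on those ballots.

Every contender shares a voter with $z$. The remaining graph therefore has radius at most 4, and treewidth at most 13 by (F2).

Give each candidate a state saying whether it participates. Give each ballot a state consisting of one prefix for each $j\in\{\ell-1,\ell\}$. This prefix must contain exactly $j$ participants, or be the whole ballot and contain at most $j$. Each vertex can check its conditions using two counters summed over its edges. A ballot counts the participants in its prefixes, and a candidate counts the voters whose prefixes contain it.

Now apply dynamic programming over a tree decomposition. For each choice of states and partial counters in a bag, store the least number of actions. Process each edge once, and check each vertex when it is forgotten. All tables have polynomial size. ∎

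**Theorem 3.2.** *Constructive control by adding candidates and by deleting candidates are NP-hard and W[1]-hard even if deleting one ballot vertex makes the ballot graph planar. For every closed class $\mathcal G$ that is not thin, both are W[1]-hard on $\mathcal G^{+1}$ under nonuniform reductions.*

**Proof.** Take a Multicoloured Clique instance with vertex set $\{1,\dots,\nu\}$ and $\kappa\ge3$ classes. We may assume that there is an edge between any two classes. Put $s(v)=v+3\nu v^2$. The sum $s(u)+s(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

*A planar circulation problem.* Draw $\kappa$ oriented unit circles whose centres are distinct points of a segment of length one. Any two cross twice, and no three share a point. Replace each crossing by a *middle arc*, whose tail receives the two incoming arcs and whose head emits the two outgoing arcs. Then subdivide every arc once. This gives a simple planar digraph $D_\kappa$ of maximum degree three.

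Let $D$ be any subdivision of $D_\kappa$. Give each arc $e$ a list $A_e$:

- An arc along circle $i$ has the list $s(V_i)$.
- An arc along a middle arc of circles $i$ and $j$ has the list of all $s(u)+s(v)$ with $u\in V_i$ adjacent to $v\in V_j$.

A multicoloured clique gives a circulation with values in these lists. Conversely, in such a circulation the sum at a crossing determines both summands. So each circle carries a single value, and the corresponding vertices are pairwise adjacent.

For the planar statement, take $D=D_\kappa$ and $L=1$. For the general statement, (F1) gives a subdivision $D$ that is thick in $\mathcal G$. As $\mathcal G$ is closed, there is an $L\ge1$ such that replacing each arc of $D$ by any number of paths of length at least $2L+2$ gives a member of $\mathcal G$. The choice of $D$ and $L$ depends only on $\kappa$, and it is the only nonuniform step.

*Weights.* Let $D$ have $h$ arcs, let $F$ be the largest list value, and put $B=2h+1$. Choose a colouring $\chi$ of the arcs with $1,\dots,5$ in which arcs that share an end differ. Set
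$$\beta_e=FB^{\chi(e)},\qquad Z=LFB^6,\qquad T_v=\sum_{e\text{ leaves }v}(Z-\beta_e)+\sum_{e\text{ enters }v}\beta_e .$$
Then $\sum_vT_v=hZ$. An *option* is a pair $x=(e,f)$ with $f\in A_e$. It puts load $\varphi_x=\beta_e+f$ on the head of $e$ and load $Z-\varphi_x$ on the tail. Note that $0<\varphi_x<Z/L$.

**Claim 1.** *A set of $h$ options puts load exactly $T_v$ on every $v$ if and only if it has one option per arc and its values form a circulation.*

Suppose the set has $n_e$ options of arc $e$. The load on $v$, minus $T_v$, equals
$$Z\sum_{e\text{ leaves }v}(n_e-1)+\sum_{e\text{ at }v}\pm(n_e-1)FB^{\chi(e)}+(\text{inflow}-\text{outflow}).$$
The last term has absolute value at most $hF$, and $|n_e-1|\le h$. Since $hF\sum_{0\le i<j}B^i<FB^j$, the highest-order nonzero term cannot be cancelled. So the expression vanishes exactly when $n_e=1$ for all arcs at $v$ and flow is conserved at $v$. This proves the claim.

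*Candidates and links.* Set $k=hL$. Each vertex of $D$ is a candidate. Each option $x=(e,f)$ has a *chain* of candidates $x_1,\dots,x_L$. We define weighted *links*:

- $x_1\to\operatorname{tail}(e)$ has weight $Z-\varphi_x$;
- $x_L\to\operatorname{head}(e)$ has weight $\varphi_x$;
- $x_{j+1}\to x_j$ has weight 1, for $1\le j<L$.

Let $\mathrm{in}(z)$ and $\mathrm{out}(z)$ be the total weights of the links entering and leaving $z$. Each of these candidates also has a *capacity*, which is 0 for chain candidates.

For adding candidates, the chain candidates are the spoilers, and $\mathrm{cap}(v)=\mathrm{in}(v)-T_v$ for $v\in V(D)$.

For deleting candidates, $\mathrm{cap}(v)=T_v$. In this case we also join the ends of each arc of $D$ by two directed paths of links, one in each direction. Each path passes through $k$ new *guard* candidates of capacity 0. A link of such a path that enters $z$ has weight $\mathrm{cap}(z)+1$.

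Let $K$ be the set of candidates defined so far, ordered with the chain candidates last. There are at least $k$ chain candidates. Put $\ell=|K|$ for adding and $\ell=|K|-k$ for deleting. Let $Q$ be the total weight of all links plus $\max_z|\mathrm{cap}(z)|$.

*The election.* The candidates are those of $K$, the distinguished candidate $w$, and padding candidates. Each padding candidate appears on only one distinct ballot. The voters are as follows.

1. For each link $y\to z$, as many voters as its weight cast $P\ y\ z$, where $P$ consists of $\ell-1$ padding candidates.
2. For each $z\in K$, there are $Q-\mathrm{out}(z)-\mathrm{cap}(z)$ voters who approve only of $z$.
3. There are $2Q+1$ voters who cast $P'\ w$, where $P'$ consists of $\ell$ padding candidates.
4. There are $Q$ voters who cast the empty ballot.
5. There are $n_1=n_0-2Q$ voters who cast the *long ballot* $K\ w$, where $n_0$ is the number of voters in groups 1–4.

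Thus $n/2=n_1+Q\ge2Q+1$. No padding candidate is approved by a majority. All multiplicities are polynomial in $\nu$, $h$ and $L$.

Without the long ballot, the ballot graph consists of $D$ with its arcs replaced by parallel paths of length at least $2L+2$, together with attached or separate trees. It is therefore planar, and in the general case it belongs to $\mathcal G$.

Let $X$ be the set of candidates added or deleted.

**Claim 2.** *For deleting, every successful $X$ consists of exactly $k$ members of $K$.*

Some guard survives. Its level $\ell+1$ score is $n_1+Q+1$, which is a majority. So $w$ needs a majority by that level, and group 3 alone is too small. Hence $w$ must move up from position $\ell+k+1$ to position $\ell+1$ on the long ballot. This proves the claim, and for deleting we consider only such $X$ from now on.

**Claim 3.** *Candidate $w$ is the unique winner if and only if, for every participating $z\in K$, the links into $z$ from nonparticipating candidates have total weight at most $\mathrm{cap}(z)$.*

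Call this weight $\alpha(z)$. Every participant from $K$ is in the first $\ell$ positions of the long ballot, so
$$\mathit{score}^\ell(z)=n/2-\mathrm{cap}(z)+\alpha(z).$$
Candidate $w$ has no majority at level $\ell$, so it loses if a capacity is exceeded. Otherwise nobody has a majority at level $\ell$. At the next level $w$ has score $n_1+2Q+1$, while no other candidate has more than $n_1+2Q$ approvals in total. This proves the claim.

We now show that a multicoloured clique exists if and only if control is possible.

From left to right: Take the circulation given by the clique, and let $X$ be the union of the chains of its $h$ options. By Claims 1 and 3, $w$ is the unique winner.

From right to left: Let $X$ be successful. Its *load* on $v\in V(D)$ is the weight of the links from $X$ to $v$.

For adding, Claim 3 says that $X$ meets each chain in a suffix and puts load at least $T_v$ on each $v$. A whole chain contributes total load $Z$, and a nonempty proper suffix contributes $\varphi_x<Z/L$. The total load is at least $hZ$, and $|X|\le hL$. So $X$ consists of $h$ whole chains, and every load is exactly $T_v$.

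For deleting, each guard and each vertex of $D$ lies on a directed cycle of more than $k$ links whose weights exceed the capacities they enter. By Claim 3, deleting one candidate on this cycle forces the deletion of all. Hence $X$ consists of $hL$ chain candidates. By Claim 3 again, it meets each chain in a prefix and puts load at most $T_v$ on each $v$. A nonempty proper prefix contributes $Z-\varphi_x>(L-1)Z/L$, which is more than $Z/L$ per member. The total load is at most $hZ$. So again $X$ consists of $h$ whole chains, and every load is exactly $T_v$.

In both cases Claim 1 gives a circulation, and hence a clique. For $D=D_\kappa$ and $L=1$, the reduction runs in polynomial time and $k=O(\kappa^2)$. ∎

**Theorem 3.3.** *If $\mathcal G$ is closed and not nowhere dense, then destructive control by adding candidates and by deleting candidates are W[1]-hard on $\mathcal G^{+1}$.*

**Proof.** There is a $p\ge2$ such that $\mathcal G$ contains every graph with its edges replaced by paths of length $2p$. Given a Clique instance with $\kappa\ge4$, replace each edge by a path of length $p$, and call the result $J$. Put
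$$k=\kappa+(p-1)\binom\kappa2,\qquad e^*=p\binom\kappa2 .$$
Let $J$ have $e$ edges. We may assume $e\ge e^*$. Write $e(X)$ for the number of edges inside $X\subseteq V(J)$.

A $\kappa$-clique gives a set $X$ with $|X|\le k$ and $e(X)\ge e^*$. Conversely, take such a set and repeatedly remove vertices of degree at most one from $J[X]$. This does not decrease the number of edges minus the number of vertices. What remains consists of $i$ original vertices and $j$ whole paths, with
$$\binom i2-i\ \ge\ j-i\ \ge\ \binom\kappa2-\kappa>0 .$$
Thus $i\ge\kappa$ and $j\ge\binom\kappa2$. The bound $i+(p-1)j\le k$ forces equality in both, so there is a $\kappa$-clique.

In both elections the candidates are $V(J)\cup\{c,w\}$. For deleting, the voters are:

1. one voter $x\ y\ c$ for each edge $xy$ of $J$;
2. $3e-2e^*+2$ voters $c\ w$;
3. $2e$ voters who approve only of $w$.

Here $n/2=3e-e^*+1$. Deleting $c$ makes $w$ win at level 1. After deleting $X\subseteq V(J)$, candidate $c$ wins at level 1 exactly when $e(X)\ge e^*$. Otherwise $w$ is the unique winner at level 2.

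For adding, the spoilers are $V(J)$, and the voters are:

1. one voter $x\ y\ w$ for each edge $xy$ of $J$;
2. $2e$ voters $c\ w$ and $2e$ voters $w\ c$;
3. $e-e^*$ voters who approve only of $c$, and $e^*$ voters with the empty ballot.

Here $n/2=3e$, and nobody wins at level 1. After adding $X$, the level 2 scores of $c$ and $w$ are $5e-e^*$ and $5e-e(X)$. So control succeeds exactly when $e(X)\ge e^*$.

Remove $c$ from the first ballot graph and $w$ from the second. What remains is $J$ with every edge subdivided once, together with a separate forest. ∎

We now show that these lower bounds extend to no further classes, unless W[1] is contained in nonuniform FPT. The idea is to remove a bounded set of vertices, called hubs, so that distant parts of a solution interact only through the hubs. A hub can carry polynomially many values, so a table over all hubs would be too large. Thinness lets us process the hubs along a tree decomposition whose width does not depend on $k$.

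**Theorem 3.4.** *Fix $a\ge0$. On $\mathcal G^{+a}$, control by adding or deleting candidates is nonuniformly FPT in the constructive case if $\mathcal G$ is thin, and in the destructive case if $\mathcal G$ is nowhere dense.*

**Proof.** By Lemma 2.3, we may assume that $a=0$ and that $\mathcal G$ is nowhere dense. We may also close $\mathcal G$ under subgraphs. Let $G$ be the ballot graph. In the constructive case, let $\tau\ge1$ bound the treewidth of the thick graphs. In the destructive case, put $\tau=1$. Below, *bounded* means bounded in terms of $k$ and $\mathcal G$.

*Step 1: A local description.* Try every admissible $(\ell,\sigma)$ and, in the destructive case, every rival $c$. The rival may not be deleted, and if it is a spoiler we add it at once, at the cost of one action. Try every possible number of remaining actions, and call it $k$ again.

By colour coding, we may assume disjoint lists $L_1,\dots,L_k$ of candidates and seek a solution with one member in each. The members of $L_i$ have *index* $i$. A *selection* is a set with at most one member of each list.

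In the constructive case all candidates are *watched*. In the destructive case only $w$ and $c$ are. For a selection $X$, we give each ballot $b$ a *status* $\mathrm{st}_b(X)$. It is a pair of sets of indices, depends only on the members of $X$ on $b$, and has two properties.

- **(A)** For each watched participant on $b$, the status determines whether it is among the first $\ell-1$, and among the first $\ell$, participants on $b$.
- **(B)** For each possible status $q$, the candidates on $b$ have labels in a commutative monoid such that the sum of the labels of the members of $X$ on $b$ determines whether $\mathrm{st}_b(X)=q$.

In the destructive case, the status records the indices of the members of $X$ that precede $w$ on $b$, and of those that precede $c$. A set is empty if its candidate is not on $b$. Both properties hold, with pairs of index sets under union as the monoid.

In the constructive case, let $\delta=1$ for adding and $\delta=-1$ for deleting. Let $\mathrm{pos}(z)$ be one plus the number of initial participants before $z$ on $b$. For $j\in\{\ell-1,\ell\}$, let $I_j$ be the set of indices of those members of $X$ on $b$ that are preceded by fewer than $j$ participants after the action. The status is $(I_{\ell-1},I_\ell)$.

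An added candidate is among the first $j$ participants exactly when its index is in $I_j$. Any other participant $z$ is among them exactly when $\mathrm{pos}(z)+\delta|I_j|\le j$. This gives (A).

To check a claimed value $I$ of $I_j$, consider the members of $X$ on $b$. Let $x$ be the last with index in $I$, and $x'$ the first with index outside $I$. The claim is correct exactly when every index in $I$ appears, $x$ precedes $x'$, and
$$\mathrm{pos}(x)+\delta(|I|-1)\le j,\qquad \mathrm{pos}(x')+\delta|I|>j .$$
Conditions on a missing $x$ or $x'$ are omitted. So (B) holds with a monoid that records one union of indices, two maxima and two minima of places on $b$. It has $O(2^kN^4)$ elements.

By the rules in (A), any assignment of statuses gives each watched candidate a *score pair* for levels $\ell-1$ and $\ell$. This pair is a sum over its ballots. The candidate *fails* if it participates and its score pair violates its condition in Lemma 2.1. We want a selection of size $k$ for which nobody fails.

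Call a vertex *large* if it is a watched candidate, or if it is a ballot and we are in the constructive case.

*Step 2: Frames and tasks.* A *frame* consists of a set $S$ of vertices, called *hubs*, a declared status for each ballot in $S$, and a selection $X_0\subseteq S$. Let $X$ be a selection that avoids $S$ and the indices of $X_0$. To evaluate $X$ in the frame, act on $X\cup X_0$. Use the declared statuses for ballots in $S$, and the statuses $\mathrm{st}_b(X\cup X_0)$ for the others.

The *effect* $E(X)$ has the following coordinates:

- a counter, equal to the number of failing candidates outside $S$ minus the corresponding number for $\emptyset$;
- for each watched hub, its score pair minus its score pair for $\emptyset$;
- for each ballot hub, the sum of the labels of the members of $X$ on it, for its declared status.

Effects lie in a commutative monoid. Whether a candidate outside $S$ fails depends only on the members of $X$ within distance 2 in $G-S$. The status of a ballot outside $S$ depends only on its neighbours. Therefore
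$$E(X\cup X')=E(X)+E(X')\quad\text{if }\operatorname{dist}_{G-S}(X,X')>4. \tag{1}$$
A set *sees* a hub if that hub is adjacent to a vertex within distance 1 of the set in $G-S$. The coordinates of $E(X)$ at hubs not seen by $X$ are neutral.

A *task* consists of a frame and nonempty sublists for some indices not used by $X_0$. The sublists must avoid $S$ and together see at most $\tau+1$ large hubs. The answer to the task is the formal polynomial
$$P=\sum_X\xi^{E(X)},$$
where $X$ ranges over the transversals of the sublists and $\xi^E\xi^{E'}=\xi^{E+E'}$. For bounded $|S|$, it has $f(k)N^{O(\tau)}$ terms. The initial task has $S=\emptyset$ and the original lists. Its answer gives the number of transversals for each number of failing candidates, so it solves our problem.

*Step 3: Choosing more hubs.* Put $\rho=4k$ and $r=8\rho+4$. Along each branch of the algorithm, lists only shrink and the hub set only grows.

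Hubs are added in *rounds*. A round for index $i$ is allowed if its current list is nonempty, avoids the current hub set $S$, and has pairwise distances at most $r$ in $G-S$. Choose $y$ in the list and record $(y,S)$. For each pair $(\tilde y,\tilde S)$ recorded for index $i$ on this branch, including the new one, take a path of length at most $r$ from $\tilde y$ to $y$ in $G-\tilde S$. Make all its vertices hubs. The path exists because $y$ also belonged to the earlier list.

Take $u$ and $R$ from (F3). Then fewer than $R$ rounds are played for any one index. Otherwise, since the recorded vertices are distinct, $2u+2$ of them are pairwise at distance more than $r$ after deleting at most $u$ vertices. Pair them consecutively in order of time. The $u+1$ corresponding paths are disjoint, because each consists of hubs before the next pair begins. One of them avoids the deleted vertices, a contradiction. Thus there are always at most $s=kR^2(r+1)$ hubs.

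For the current hub set $S$, we define a graph $\Gamma$ on the large hubs and a set $Y$ of non-hubs. In the destructive case, $\Gamma$ is complete on its at most two vertices, and $Y=\emptyset$.

In the constructive case, no graph of treewidth above $\tau$ is thick. So there is a $t$ such that no graph with at most $s$ vertices and treewidth above $\tau$ occurs in $\mathcal G$ with each edge replaced by $t$ paths of lengths between 2 and $r$. For each pair of hubs, greedily find a maximal family of internally disjoint paths between them, of lengths between 2 and $r$, with interiors outside $S$. If the family has at least $t+s^2tr$ paths, join the pair in $\Gamma$. Otherwise put the interior vertices of the family into $Y$.

From the families of the edges of $\Gamma$, one can greedily choose $t$ paths each, all internally disjoint. So in both cases $\Gamma$ has treewidth at most $\tau$, and $|Y|$ is bounded.

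A non-hub is *ordinary* if its distance from $Y$ in $G-S$ exceeds $4\rho+1$. Ordinary vertices have the following property.

**(C)** The large hubs adjacent to the ball of radius $4\rho+1$ in $G-S$ around an ordinary vertex form a clique of $\Gamma$.

Indeed, in the constructive case two such hubs are joined by a path of length at most $r$ whose interior is nonempty and lies in the ball. If they were not adjacent in $\Gamma$, this interior would meet $Y$, by maximality.

We process a task as follows. Unless it is the initial task, first play a round for one of its indices; Step 4 ensures that this is allowed. Then split each list into single hubs, the set of its ordinary vertices, and parts that each lie within distance $4\rho+1$ of one vertex of $Y$ in $G-S$. Branch over all choices of one nonempty part per list. If a chosen part is of the third kind, play a round for one such index, recompute $\Gamma$ and $Y$, and split again.

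This partitions the transversals into a bounded number of cases. In each case we have a hub set $S'$ containing the hubs of the task, and every list is a single new hub or consists of ordinary vertices.

Fix a case. Move the single hubs into $X_0$, and try all declarations of statuses for the new ballot hubs. Each declaration gives a new frame, with effect $E'$. For each transversal $X$, exactly one declaration is *correct*, meaning that it agrees with the evaluation of $X$ in the old frame. By (B), correctness can be checked separately at each new ballot hub, from its coordinate of $E'(X\setminus S')$ and the labels of $X_0$.

For the correct declaration, the two evaluations coincide. So the contribution of this case to $P$ is obtained from
$$P'=\sum_X\xi^{E'(X\setminus S')}$$
by the following linear *readout*, summed over all declarations.

1. At each new ballot hub, discard the terms for which the declaration is incorrect, and drop its coordinate.
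2. At each new watched hub, increase the counter in the terms in which it fails, and drop its coordinate.
3. Shift the remaining coordinates by known constants, which account for the enlarged $X_0$ and the changed evaluation of $\emptyset$.

*Step 4: Recursion.* The polynomial $P'$ may be too long to write out, so we compute it as a short sum of products. For a nonempty selection $X$ from the ordinary lists, define
$$\gamma(X)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\xi^{E'(A)},$$
where $\pi$ ranges over the partitions of $X$. Möbius inversion on the partition lattice gives the standard cumulant identity
$$\xi^{E'(X)}=\sum_\pi\prod_{A\in\pi}\gamma(A). \tag{2}$$

If $X$ splits into two nonempty parts at distance more than 4 in $G-S'$, then $\gamma(X)=0$. To see this, use induction on $|X|$. By (1), the partitions in (2) that do not mix the two parts already sum to $\xi^{E'(X)}$. By induction, all other terms vanish except $\gamma(X)$. Consequently, if $\gamma(X)\ne0$, then $X$ lies within distance $\rho$ of each of its members in $G-S'$.

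For a nonempty set $J$ of indices of ordinary lists, let $C_J$ be the sum of $\gamma(X)$ over the transversals of those lists. By (2),
$$P'=\sum_\pi\prod_{J\in\pi}C_J ,$$
where $\pi$ now ranges over the partitions of the set of all such indices. If there are none, $P'=1$.

Apply (F4) to $G-S'$ with $\varepsilon=1/(kR)$, and assign each vertex to one cluster containing its ball of radius $\rho$. For a cluster $U$, restrict the first list of $J$ to the vertices assigned to $U$, and intersect the other lists of $J$ with $U$. Skip $U$ if a list becomes empty. Let $C_{J,U}$ be the sum of $\gamma$ over the transversals of the restricted lists. Then $C_J=\sum_UC_{J,U}$, and
$$C_{J,U}=\sum_{\pi\text{ partition of }J}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J'\in\pi}P_{J'} .$$
Here $P_{J'}$ is the sum of $\xi^{E'}$ over the transversals of the restricted lists with indices in $J'$.

The restricted lists consist of ordinary vertices at pairwise distance at most $4\rho$ in $G-S'$. By (C), the large hubs they see form a clique of $\Gamma$, which has at most $\tau+1$ vertices. So each $P_{J'}$ is the answer to a task in which a round is allowed, and we compute it recursively.

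Add up the polynomials $C_{J,U}$ that belong to the same clique. This expresses $P'$ as a sum of a bounded number of products. Each product has at most $k$ explicit factors, and the large hubs involved in any one factor form a clique of $\Gamma$.

We apply the readout to each product separately. Take a tree decomposition of $\Gamma$ of width at most $\tau$. Add to every bag the at most $\tau+1$ old large hubs seen by the task; no other old large hub is involved in a factor. Assign each factor to a bag containing its clique, and multiply from the leaves to the root.

When a new large hub is forgotten, all factors involving it have been multiplied. We perform its readout at that point, since this commutes with multiplication by the other factors. The rest of the readout is done at the root. Every intermediate polynomial involves at most $2\tau+2$ large hubs. Hence a task takes time $f(k)N^{O(\tau)}$, apart from its recursive calls.

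*Step 5: Running time.* Every recursive task begins with a round, so the recursion has depth at most $kR$. By (F4), a vertex in the lists of a task appears in the lists of at most $f(k)N^\varepsilon$ of its children. Every recursive task has a nonempty list. Thus there are at most $N(f(k)N^\varepsilon)^d$ tasks at depth $d$. The total is a bounded multiple of $N^2$, and $\tau$ does not depend on $k$. ∎

### 3.2 Voter Control

**Theorem 3.5.** *Constructive control by adding voters is in FPT on every $\mathcal G^{+a}$ if $\mathcal G$ is free of subdivided bicliques. For every other closed class $\mathcal G$, it is W[1]-hard on $\mathcal G^{+3}$.*

**Proof.** We begin with hardness. Take a Biclique instance with sides $A$ and $B$, and set $k=2\kappa$. The candidates are $w,d,c_A,c_B$ and the nonadjacent pairs in $A\times B$. The voters are as follows.

1. Registered voters who each approve of one candidate give $2\kappa-1$ approvals to $d$, give $\kappa-1$ to each of $c_A$ and $c_B$, and give $2\kappa-2$ to each pair.
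2. Another $6\kappa$ registered voters cast the empty ballot.
3. For each vertex, one unregistered voter approves of $w$, the candidate of its side, and the pairs containing it, in any order.

No candidate can reach a majority. So $w$ becomes the unique winner exactly when $2\kappa$ voters are added, at most $\kappa$ from each side and at most one from each nonadjacent pair. Such a set is a $K_{\kappa,\kappa}$. Without $w$, $c_A$ and $c_B$, the ballot graph is a subgraph of a once-subdivided biclique with attached or separate trees. It therefore belongs to $\mathcal G$.

For the algorithm, try all values of $\ell$, $\sigma$ and the exact number of added voters, which we call $k$ again. Lemma 2.1 gives upper bounds on how many added voters may have each rival in their first $\ell-1$ and first $\ell$ positions. It also bounds how many may omit $w$ from their first $\ell$ positions. Make $w$ adjacent to all ballots to express this last bound.

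Now each edge carries a vector in $\{0,1\}^2$, and each candidate has a capacity vector. We must choose $k$ available voters whose vectors fit within the capacities. We reject if a capacity is negative. By Lemma 2.3, the graph has no once-subdivided $K_{t,t}$ for some constant $t$. In particular, any $2t$ ballots share fewer than $t^2$ candidates.

A *sunflower* is a family of ballots whose pairwise intersections all equal one set, its *core*. The rest of each ballot is its *petal*.

**Claim.** *For every $s\ge2t$ there is a computable $F$ such that any $F$ ballots contain a sunflower of size $s$ whose members carry the same vectors on the core.*

A core has fewer than $t^2$ candidates, so the condition on vectors follows by the pigeonhole principle from a larger sunflower. We ignore it, and show by downward induction on $j$ that some number $F_j$ suffices for ballots sharing a set $K$ of $j$ candidates. For $j=t^2$, the value $2t$ works vacuously.

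For smaller $j$, we may assume that each candidate outside $K$ is on fewer than $F_{j+1}$ of the ballots. Join two ballots if they share a candidate outside $K$, and colour the edge with one such candidate. An independent set of size $s$ is a sunflower. Otherwise Ramsey's theorem gives a clique of any desired size $M$, provided that $F_j$ is large enough.

Choose $2t$ distinct members of this clique at random. Two given edges among them have the same colour with probability at most $F_{j+1}/(M-2)$, since a third ballot must contain the colour of the first edge. For large $M$, some choice has all colours distinct. This gives a once-subdivided $K_{t,t}$, a contradiction. The claim follows.

The algorithm first discards each ballot that has no available voter or exceeds a capacity by itself. Take $s$ large in terms of $k$ and $t$. While at least $F$ ballots are unmarked, find a sunflower as in the claim among $F$ of them, and mark its members. Then branch on adding a voter with one of the fewer than $F$ unmarked ballots, and recurse with $k-1$ and the reduced capacities.

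It remains to handle solutions that use only marked ballots. Such a solution gives $k$ cores, with repetition allowed, whose vectors fit within the capacities.

Conversely, suppose that $k$ cores fit, and choose a random member of each corresponding sunflower independently. Two choices coincide with probability at most $1/s$. The petal of one meets the core of another with probability less than $t^2/s$. For two of the sunflowers, the bipartite graph of intersecting petals has no $K_{2t,2t}$. Otherwise we could take $t$ ballots on each side, all distinct, and their common candidates would be distinct because petals within a sunflower are disjoint. By the Kővári–Sós–Turán theorem, two chosen petals meet with probability $O(s^{-1/(2t)})$.

For large $s$, some choice avoids all these events. A candidate in a chosen petal is then on only one chosen ballot, and every other candidate receives just the load of the cores. So the choice is a solution.

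Finally, we decide whether $k$ cores fit. View each core as a set of fewer than $t^2$ candidate–vector pairs. While the number of distinct cores exceeds the Erdős–Rado bound, find a sunflower of $4kt^2+2$ cores and discard one of them. Each use of the discarded core can be replaced by another member whose petal avoids the candidates of the other $k-1$ cores. The number of remaining cores depends only on $k$ and $t$, and we try all choices. ∎

**Theorem 3.6.** *Constructive control by deleting voters is in FPT on every $\mathcal G^{+a}$ if $\mathcal G$ is biclique-free. It is W[2]-hard on every other closed class.*

**Proof.** A closed class that is not biclique-free contains every bipartite graph. So hardness is Theorem 3.4 of [EF10].

For the algorithm, Lemma 2.3 gives a constant $t$ such that the ballot graph has no $K_{t,t}$. Try all $\ell$, $\sigma$ and exact numbers of deletions, again called $k$. Introduce an element $(c,j)$ for each $c\ne w$ and $j\in\{\ell-1,\ell\}$, covered by the ballots with $c$ in their first $j$ positions. One further element is covered by the ballots without $w$ in their first $\ell$ positions. Lemma 2.1 demands that each element be covered a prescribed number of times by the deleted voters. Any $t$ distinct ballots cover fewer than $2t$ common elements.

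The case $k=0$ is immediate. Otherwise let $U$ be the set of elements with positive demand. If $|U|\le4kt\binom{2kt}{t}$, group the voters by the subset of $U$ they cover, and try all ways of taking $k$ voters from these groups.

If $U$ is larger, every solution uses a ballot covering at least $|U|/k$ of its elements. There are fewer than $2kt$ such ballots. Indeed, $2kt$ of them would have at least $2t|U|$ incidences with $U$. Then at least $|U|/(2k)$ elements would each be covered by at least $t$ of them. But at most $2t\binom{2kt}{t}$ elements have that property, a contradiction. We branch on deleting a voter with one of these ballots, and recurse with $k-1$ and the reduced demands. ∎

## 4 Conclusions and Open Questions

The six problems of [EF10] were proved hard by reductions from a single problem, but on sparse elections they separate into four groups. Constructive candidate control is the most robust. It is polynomial on planar ballot graphs, because all serious rivals must share a voter with the winner. One popular ballot removes this obstacle, and thinness then decides tractability on closed classes.

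Three questions remain. First, on which classes can the W[1] lower bounds be raised to W[2]? Second, what is the threshold for constructive candidate control without closure under subdivisions? The algorithm of Theorem 3.4 does not need this closure, but the reduction of Theorem 3.2 uses paths of even length. Third, what are the thresholds if each voter has a separate vertex? Our algorithms still apply, since that graph contains the ballot graph, but our lower bounds for candidate control use ballots cast by many voters.
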